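# When Topology Saves Samples: Strategy Synthesis in Tree-Shaped Gray-Box MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a gray-box Markov decision process (MDP) knows the transition graph but has to learn the probabilities from runs. With about $m$ state-action pairs, the standard guarantees are roughly $m/\varepsilon^2$ runs for an $\varepsilon$-optimal strategy and regret $\sqrt{mn}$ over $n$ runs. For tree-shaped MDPs with a reachability objective, of arbitrary depth and branching, we determine which topologies admit a polynomial improvement. A family of trees can be learned from $O(m^{1-c}/\varepsilon^2)$ runs, for some $c>0$, if and only if choice and chance alternate $\Omega(\log m)$ times along the light edges of all but a polynomially small fraction of its paths. The same condition characterizes regret $O(\sqrt{m^{1-c}n}\,\log n)$. It holds for complete trees of any fixed branching, including binary trees. Our learner follows habits, audits them on random action scopes, and relies on lower confidence bounds. In contrast, on every tree the value bounds of an interval MDP can take $\Omega(m/\varepsilon^2)$ runs to close, under any sampling strategy. The exponents $c$ that we obtain are very small.

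## 1 Introduction

An agent with few trials cannot compare all of its options. Baier, Dubslaff, Wienhöft and Kiebel [4] proposed that it should behave like a person with habits. Their algorithms for gray-box MDPs trust *lower confidence bounds* (LCB) and restrict each state to a *scope* of actions. In their experiments, optimistic sampling wastes runs on equally good alternatives and scopes speed up learning. Scopes, however, forfeit the guarantee of near-optimality. This leaves a basic question:

> On which topologies can an agent neglect most of its options and still be guaranteed a nearly optimal strategy, whatever the probabilities are?

The usual lower bound of $\Omega(m/\varepsilon^2)$ runs does not answer it. That bound is proved on special topologies that contain a bandit with about $m$ arms.

In this paper, we answer the question for tree-shaped MDPs, at the level of polynomial savings. What matters is how often choice and chance alternate. The optimal value is bounded, so along a random path with many alternations there are long stretches in which choices hardly matter. There the agent can follow a habit. The optimal strategy may pass through the rare places where the habit is wrong. But chance spreads that strategy over many such places, so a sparse random audit detects them. When alternations are few, such errors can be hidden from every learner. Our contributions are:

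- A proof that interval MDP (IMDP) bounds need $\Omega(m/\varepsilon^2)$ runs in the worst case on every tree (see Section 3).
- For trees with many alternations, learners that need only $O(m^{1-c}/\varepsilon^2)$ runs or have regret $O(\sqrt{m^{1-c}n}\,\log n)$. They need no assumption on gaps or on the smallest probability (see Section 4).
- A converse showing that no other family of trees admits a polynomial saving (see Section 5).

**Related work.** Learning with interval models in the gray-box setting is studied in [2,4,11]. Minimax bounds over all MDPs of a given size are known up to logarithmic factors [3,7]. For game trees, Fiegel et al. [8] obtain a sample complexity linear in the number of actions, with a lower bound on bandit-like trees. For $A$ actions, $B$ successors and horizon $h$, trajectory-based planning has worst-case guarantees of order $(AB)^h/\varepsilon^2$, up to factors polynomial in $h$ [10]. The refinements in [9,10,17] depend on action gaps or on having few near-optimal nodes. Multilevel Monte Carlo can remove the dependence on $B$, but it needs a simulator that restarts at inner states [5]. A polynomial gain from adaptivity is known for a specially constructed linear bandit [14].

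Our saving is analogous to that of randomized evaluation of AND-OR trees [16], although averages permit no exact pruning. Searching for a scale at which a max-plus recursion is regular is also an idea of Mao and Rubinstein's work on edit distance [15]. We estimate leaf contributions in the manner of Shah et al. [17], and light edges come from [18]. The lower bound uses moment matching [13], bounded indistinguishability [6], Špalek's dual polynomial [19], and the coupling of interactive systems [12].

**Supplements.** The appendix proves Theorems 2 and 3.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $x_+=\max(x,0)$.

**Tree-shaped MDPs.** A *topology* is a finite rooted tree $\mathcal T$ whose inner nodes are *choice nodes* or *chance nodes*. Every inner node has at least two children, and the parent of every leaf is a choice node. An *MDP on $\mathcal T$* gives each chance node a distribution over its children and each leaf a *bias* in $[0,1]$.

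A *run* starts at the root, and the agent picks the child at each choice node. A leaf represents a final action, which wins with probability equal to its bias. The agent knows $\mathcal T$ and observes its runs, but it knows no probabilities and no lower bound on them. We allow zero probabilities. Our lower bounds persist if zeros are replaced by sufficiently small positive numbers.

Let $|v|$ be the number of leaves below a node $v$, and let $m$ be the total number of leaves. The number of state-action pairs, that is, of edges leaving choice nodes, lies between $m$ and $2m$.

**Plans and values.** A *plan* is a deterministic strategy, identified with the set of leaves it can reach. For a vector $z$ indexed by leaves, put $z(\sigma)=\sum_{\ell\in\sigma}z_\ell$. Let $\mathrm{val}_z(v)$ be the maximum of $z(\sigma)$ over plans of the subtree at $v$. We omit $v$ when it is the root.

Let $w_\ell$ be the bias of $\ell$ times the product of the chance probabilities on its path. Then $\sigma$ wins with probability $w(\sigma)$, and the optimal value is $V^*=\mathrm{val}_w$.

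The *sample complexity* $N(\mathcal T,\varepsilon)$ is the least $n$ for which some learner, on every MDP on $\mathcal T$, makes at most $n$ runs and returns a plan with $w(\sigma)\ge V^*-\varepsilon$ with probability at least $2/3$. The *regret* $R(\mathcal T,n)$ is the minimax value of $nV^*$ minus the expected number of wins in $n$ runs.

**Alternation.** At each inner node, fix a child with the most leaves. The edges to the other children are *light*. A light edge at least halves the number of leaves. An edge has the type, choice or chance, of its upper end. A light edge is a *switch* if it is the first light edge on its path from the root, or if its type differs from that of the preceding light edge.

**Definition 1.** For $\gamma\in(0,1]$, a topology is *$\gamma$-alternating* if at most $m^{1-\gamma}$ leaves lie below fewer than $\gamma\log m$ switches.

**Example 1.** Consider the complete tree with $h\ge2$ choice levels of degree $A$, separated by chance levels of degree $B$. The path to a uniformly random leaf contains $h-1$ pairs consisting of a choice edge and the next chance edge. Independently for each pair, both edges are light with probability at least $1/4$, and then the second is a switch. By Chernoff's bound, there are fewer than $(h-1)/8$ switches with probability at most $e^{-(h-1)/32}$. The tree is therefore $\gamma$-alternating for $\gamma=1/(50\log AB)$.

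## 3 Learning from confidence bounds

### 3.1 The limit of interval MDPs

An IMDP assigns an interval to each probability. Its bounds $\underline V$ and $\overline V$ are the least and greatest optimal values of its instantiations. By Pinsker's inequality, $j$ flips of coins with biases $1/2$ and $1/2+\Delta$, where $\Delta\le1/4$, have total variation distance at most

$$\Delta\sqrt{2j}. \tag{1}$$

**Proposition 1.** *Suppose the upper limit for each bias depends only on the samples of that leaf, and is valid at all sample sizes simultaneously with probability at least $0.99$. On every topology there is an MDP with the following property. For $\varepsilon\le1/12$ and any sampling strategy making at most $m/(10^5\varepsilon^2)$ runs, with probability at least $0.8$ the IMDP excludes the true MDP or has $\overline V-\underline V>\varepsilon$.*

*Proof.* Let all biases be $1/2$, and let chance move to children in proportion to their numbers of leaves. Put $j=\lfloor\varepsilon^{-2}/20000\rfloor$. By (1) with $\Delta=3\varepsilon$, each leaf keeps an upper limit of at least $1/2+3\varepsilon$ throughout its first $j$ samples with probability at least $0.95$. By Markov's inequality, three quarters of the leaves do so with probability at least $0.8$. At most a quarter of the leaves are sampled more than $j$ times.

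The strategy that also moves in proportion to leaf counts reaches a uniformly random leaf. If the IMDP contains the true MDP, this gives $\overline V\ge1/2+3\varepsilon/2$, while $\underline V\le1/2$. ∎

### 3.2 Lower confidence bounds for leaves

**Procedures and measurements.** It is convenient to work in continuous time. A *procedure of duration $t$* at a node proposes a plan of its subtree at each moment of a period of length $t$. At the root, the proposed plan is run at the ticks of a Poisson clock of rate one. While $\ell$ belongs to the proposed plan, wins at $\ell$ arrive as a Poisson process of rate $w_\ell$, independently for different leaves.

Fix a confidence parameter $L$. A *measurement* of $\ell$ counts its wins $X$ during $t$ units of such time and returns $(\sqrt X-\sqrt L)_+^2/t$. Chernoff's bound gives $|\sqrt X-\sqrt{w_\ell t}|\le\sqrt L$ except with probability $2e^{-L}$. Outside this exception, the result lies in

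$$\big[\,w_\ell-4\sqrt{w_\ell L/t},\ w_\ell\,\big]. \tag{2}$$

We analyze *ideal* measurements, which are projected onto this interval, and account for the exceptions by a union bound at the end. Section 4.2 uses only the following property.

**(M)** There are unknown targets $a_\ell$ and a known $\kappa>0$ such that a measurement of duration $t$ returns a number in $[a_\ell-\kappa/t,\ w_\ell]$. Different measurements use independent randomness.

For any $\varepsilon>0$, (2) implies (M) with $a_\ell=(1-\varepsilon)w_\ell$ and $\kappa=4L/\varepsilon$.

A *$K$-learner* at $v$ provides, for each $t>0$, a procedure of duration $t$ with the following guarantee under (M). It returns a plan $\sigma$ of the subtree and a number $y\le w(\sigma)$, and its *deficit* $(\mathrm{val}_a(v)-y)_+$ has expectation at most $\kappa K/t$. A measurement is a $1$-learner at a leaf.

**Scheduling.** Let $\mu$ be a distribution on the leaves of a tree, and let $\mu(v)$ be the mass below $v$. We ignore nodes of mass zero. Give each edge $(p,c)$ the conditional probability $\mu(c)/\mu(p)$. Let $\pi(v)$ and $u(v)$ be the products of these probabilities over the choice edges and the chance edges above $v$, respectively. Then, for every plan $\sigma$,

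$$\mu(v)=\pi(v)u(v),\qquad \sum_{\ell\in\sigma}u(\ell)\le1,$$

with equality in the sum if $\mu$ has full support.

Assign the interval $[0,1)$ to the root. A choice node divides its interval among its children in proportion to their masses. A chance node passes its whole interval to each child. The interval $I_v$ of $v$ then has length $\pi(v)$, and the leaves whose intervals contain a given point lie in a common plan. Using these intervals as a timetable gives:

**(S)** Procedures of durations $t\pi(f)$, one at each node $f$ of an antichain, can be executed together in time $t$.

**Lemma 1.** *Suppose each node $f$ of an antichain has a $K_f$-learner. These learners can be executed together in time $t$ so that, for every fixed plan, the expected sum of the deficits at the nodes it reaches is at most $\kappa\sum_fK_f/t$. In particular, every node $v$ has a $|v|$-learner.*

*Proof.* Put $K=\sum_fK_f$ and $\mu(f)=K_f/K$, and apply (S). The expected deficit at $f$ is at most $\kappa K_f/(t\pi(f))=\kappa Ku(f)/t$. For the last claim, measure all leaves in this way and return the plan that is best for the measured values. ∎

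## 4 Learning with habits and random scopes

### 4.1 Habits, audits and repairs

We first study a problem without noise. A *$(\tau,\Gamma)$-reading problem* consists of:

- any finite tree of choice and chance nodes, with a distribution $\mu$ of full support on its leaves;
- a set of edges, called switches, that have conditional probability at most $1/2$ and alternate in type along every path;
- a number $y_\ell$ at each leaf.

Some numbers are known in advance. Every other leaf is *hidden*. A hidden leaf lies below at least $\tau$ switches, satisfies $\mu(\ell)\ge2^{-\Gamma\tau}$, and can be read by a procedure of duration $\pi(\ell)$. By (S), reading everything takes time one.

Let $V_y$ be the function on nodes that equals $y$ at leaves, maximizes at choice nodes, and takes $\mu$-averages at chance nodes. At the root it equals $\max_\sigma\sum_{\ell\in\sigma}u(\ell)y_\ell$.

**Lemma 2.** *For all $\delta\in(0,1/2)$ and $\Gamma\ge1$ there is an integer $\tau\ge6$ such that every $(\tau,\Gamma)$-reading problem with numbers in $[0,1]$ has a randomized procedure of duration $6\delta$ with*

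$$\mathbb E\,[V_y(\mathrm{root})-V_z(\mathrm{root})]\le4\delta .$$

*Here $z$ is obtained from $y$ by setting unread hidden entries to zero.*

*Proof.* Put

$$b=\lceil2\log(1/\delta)\rceil,\qquad W=12\Gamma b/\delta^2,\qquad J=\lceil2^W/\delta^3\rceil,\qquad \tau=2b(J+2).$$

A leaf below fewer than $\tau$ switches is known. Replace it by a complete alternating binary tree whose edges are all switches and whose leaves all carry the same known number. We may thus assume that every path has at least $\tau$ switches.

Let $C_0$ consist of the root, and let $C_i$ be the set of lower ends of the $2bi$-th switches. From $C_i$ to $C_{i+1}$, both $\pi$ and $u$ are multiplied by at most $2^{-b}\le\delta^2$.

Draw $j$ uniformly from $\{0,\dots,J-1\}$. Call $v\in C_{j+2}$ *near* if its ancestor $r\in C_j$ satisfies $\mu(v)\ge2^{-W}\mu(r)$. The procedure has three steps.

1. **Habit.** For each $v\in C_{j+2}$, draw a uniform point of $I_v$. Select the descendants $c\in C_{j+3}$ whose intervals contain that point, and read all leaves below them. The selected nodes form a plan from $v$ down to $C_{j+3}$. Its value $H(v)=\sum_c u(c)V_y(c)/u(v)$ is now known and is at most $V_y(v)$. Call $v$ *bad* if it is near and $V_y(v)-H(v)>\delta$.

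2. **Audit.** Independently for each $p\in C_{j+1}$, regard $I_p$ as a circle and draw a uniform arc of length $\delta\pi(p)$. The *scope* of $p$ consists of its descendants in $C_{j+2}$ whose intervals meet the arc. Read all leaves below the scope, which reveals whether its nodes are bad. *Flag* every $r\in C_j$ below which a bad node is found.

3. **Repair.** Let $X$ consist of the leaves below flagged nodes and the hidden leaves below nodes of $C_{j+2}$ that are not near. If $X$ is nonempty, let $\pi',u'$ belong to the distribution $\mu(\cdot\mid X)$. Read each $\ell\in X$ with $\pi(\ell)\le\delta\pi'(\ell)$.

*Duration.* The intervals selected below $v$ in Step 1 cover length at most $2\delta^2\pi(v)$. Those selected below $p$ in Step 2 cover at most $(\delta+2\delta^2)\pi(p)$. By (S), the three steps take at most $2\delta$, $3\delta$ and $\delta$.

*The set $X$ is small.* Put $M_i=\sum_{v\in C_i}\mu(v)V_y(v)\in[0,1]$. Step 1 selects $c$ with probability $\pi(c)/\pi(v)$. Hence, given $j$,

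$$\mathbb E\sum_{v\in C_{j+2}}\mu(v)\big(V_y(v)-H(v)\big)=M_{j+2}-M_{j+3}.$$

These differences telescope, so their average over $j$ is at most $1/J$. The expected mass of the bad nodes is therefore at most $1/(\delta J)$. Since bad nodes are near, the expected mass of the flagged nodes is at most $2^W/(\delta J)\le\delta^2$.

Now take a hidden leaf, with ancestors $s_i\in C_i$. We have $\sum_{i<J}\log(\mu(s_i)/\mu(s_{i+2}))\le2\Gamma\tau$. So $s_{j+2}$ fails to be near with probability at most $2\Gamma\tau/(WJ)\le\delta^2$. Altogether, $\mathbb E\,\mu(X)\le2\delta^2$.

*The loss is small.* A leaf of $X$ that Step 3 skips satisfies

$$u(\ell)=\mu(X)\,\pi'(\ell)u'(\ell)/\pi(\ell)\le\mu(X)u'(\ell)/\delta .$$

Such leaves have total $u$-weight at most $\mu(X)/\delta$ in every plan. At an expected cost of $2\delta$, we may therefore assume that all of $X$ is read.

Fix a plan $\sigma^*$ that is optimal for $V_y$. The loss at the root is at most the sum of $u(v)(V_y(v)-V_z(v))$ over the nodes $v\in C_{j+2}$ that $\sigma^*$ reaches. Nodes that are not near, and nodes below a flag, lose nothing. Near nodes that are not bad contribute at most $\delta$ in total, because $V_z(v)\ge H(v)$.

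It remains to bound the weight of the bad nodes on $\sigma^*$ below unflagged nodes. Condition on $j$ and on Step 1. For $r\in C_j$ on $\sigma^*$, let $n_r$ count its descendants in $C_{j+1}$ that lie on $\sigma^*$ and have a bad descendant. Their total weight is at most $n_r\delta^2u(r)$. Each of them independently causes a flag with probability at least $\delta$. The expected unflagged weight below $r$ is thus at most

$$n_r(1-\delta)^{n_r}\delta^2u(r)\le\delta u(r).$$

Summing over $r$ gives the last $\delta$. ∎

We need this lemma in a form that improves given estimates of arbitrary size.

**Lemma 3.** *For all $\theta\in(0,1)$ and $\Gamma\ge1$ there is an integer $\tau\ge6$ with the following property. In a $(\tau,\Gamma)$-reading problem, suppose a vector $x$ with $x_\ell\le y_\ell\le x_\ell+u(\ell)$ is known. Then a randomized procedure of duration $\theta$ achieves $\mathbb E[\mathrm{val}_y-\mathrm{val}_z]\le\theta$, where $z$ equals $x$ at unread hidden leaves and $y$ elsewhere.*

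*Proof.* Let $\varphi(v)$ be the sum of $(\mathrm{val}_x(p)-\mathrm{val}_x(c))/u(p)$ over the choice edges $(p,c)$ above $v$. Put $d_\ell=(y_\ell-x_\ell)/u(\ell)\in[0,1]$. Telescoping gives, for every plan,

$$y(\sigma)=\mathrm{val}_x+\sum_{\ell\in\sigma}u(\ell)\big(d_\ell-\varphi(\ell)\big). \tag{3}$$

Put $G=2/\theta$, and call $v$ *live* if $\varphi(v)\le G$. Every live choice node has a live child, and all children of a live chance node are live. Define $\tilde y_\ell=d_\ell-\varphi(\ell)$ at live leaves and $\tilde y_\ell=-G$ elsewhere.

A $y$-optimal plan has value at least $\mathrm{val}_x$. By (3), it satisfies $\sum u(\ell)\varphi(\ell)\le1$, so its non-live leaves have weight at most $1/G$. Hence

$$V_{\tilde y}(\mathrm{root})\ge\mathrm{val}_y-\mathrm{val}_x-1/G .$$

Apply Lemma 2 to $\tilde y$, rescaled from $[-G,1]$ to $[0,1]$, with $\delta=\theta/(8(G+1))$. Let $\tilde z$ be the resulting vector, whose unread hidden entries are $-G$. Since $-G$ is the least possible value, some plan optimal for $V_{\tilde z}$ has only live leaves. Identity (3) for $z$ then gives $\mathrm{val}_z-\mathrm{val}_x\ge V_{\tilde z}(\mathrm{root})$. The expected loss is at most $1/G+4\delta(G+1)=\theta$, and the duration is $6\delta\le\theta$. ∎

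### 4.2 Compounding the saving

Lemma 3 saves a large constant factor within a bounded number of switches. We apply it recursively, so that reading a leaf means calling the learner of a subtree.

Fix $\gamma$, put $\Gamma=8/\gamma$ and $\theta=2^{-12}$, and take $\tau$ from Lemma 3. Put $\alpha=4/(\Gamma\tau)=\gamma/(2\tau)$. Let $b_j(v)$ count the leaves below $v$ whose path from $v$ contains fewer than $j\tau$ switches of $\mathcal T$.

**Lemma 4.** *For every $j\ge0$, every node $v$ has a $K_j(v)$-learner that measures each leaf at most $3^j$ times, where*

$$K_j(v)=2^{-j}|v|^{1+\alpha}+4^jb_j(v).$$

*Proof.* If $j=0$ or $v$ is a leaf, use Lemma 1. Otherwise, let $F$ consist of the lower ends of the $\tau$-th switches below $v$, together with the leaves reached after fewer switches. At nodes of the first kind we use the $K_{j-1}$-learners, and at those of the second kind we use measurements.

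Cut the subtree of $v$ at $F$, and define $\pi$ and $u$ from $\mu(f)=|f|/|v|$. For a given duration $t$, put

$$K^\circ=2^{-j}|v|^{1+\alpha},\qquad E=\kappa K^\circ/t,\qquad \Lambda=2^{10}E .$$

Call $f\in F$ *regular* if it is of the first kind, $\mu(f)\ge2^{-\Gamma\tau}$, and the first summand of $K_{j-1}(f)$ is at least the second. That first summand equals $2K^\circ\mu(f)^{1+\alpha}$. So regular nodes have $K_{j-1}(f)\le4K^\circ\mu(f)$. If $\mu(f)<2^{-\Gamma\tau}$, the first summand is at most $K^\circ\mu(f)/8$. The constants of the irregular nodes therefore sum to at most

$$K^\circ/8+2\cdot4^{j-1}b_j(v).$$

The learner has three stages.

1. In time $t/2$, apply Lemma 1 to the irregular nodes, and set $x_f=y_f$ to the returned numbers. On any fixed plan, their expected total deficit is at most $E/4+\kappa4^jb_j(v)/t$.

2. In time $t/4$, call the learner of each regular $f$ twice, with duration $t\pi(f)/8$ each. Let $x_f$ be the larger result and $D_f$ its deficit. Each call has expected deficit at most $32Eu(f)$. The square of the smaller of two deficits is at most their product, so independence gives $\mathbb E D_f^2\le(32Eu(f))^2$.

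3. For regular $f$, let $y_f^\circ$ be the result of a further call of duration $16t\pi(f)$, and put
$$y_f=\min\{\max(x_f,y_f^\circ),\ x_f+\Lambda u(f)\}.$$
Regard these results as drawn in advance, but execute a call only when its result is first read. Apply Lemma 3 to $x/\Lambda$ and $y/\Lambda$, with the regular nodes hidden. This takes time $16\theta t\le t/4$ and yields $z$ with $\mathbb E[\mathrm{val}_y-\mathrm{val}_z]\le\theta\Lambda=E/4$.

Each $z_f$ is a lower bound for a plan that an executed call has returned. The learner combines these plans along a $z$-optimal plan of the cut tree and returns the number $\mathrm{val}_z$.

For regular $f$, the inequality $(D-s)_+\le D^2/(4s)$ gives

$$\mathbb E(\mathrm{val}_a(f)-y_f)_+\le\mathbb E(\mathrm{val}_a(f)-y_f^\circ)_++\mathbb E(D_f-\Lambda u(f))_+\le\frac{Eu(f)}4+\frac{Eu(f)}4 .$$

Sum this along an $a$-optimal plan and add the losses of Stages 1 and 3. The expected deficit is at most $E+\kappa4^jb_j(v)/t=\kappa K_j(v)/t$. Each node of $F$ is called at most three times. ∎

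Suppose $\mathcal T$ is $\gamma$-alternating, and take $j=\lfloor\gamma\log m/\tau\rfloor$. Then $b_j(\mathrm{root})\le m^{1-\gamma}$, $2^{-j}\le2m^{-2\alpha}$ and $4^j\le m^{4\alpha}$. The root therefore has a $K$-learner that makes at most $m^2$ measurements, with

$$K=3m^{1-\alpha}. \tag{4}$$

**Theorem 1.** *For every $\gamma\in(0,1]$ there are $c,C>0$ such that every $\gamma$-alternating topology satisfies*

$$N(\mathcal T,\varepsilon)\le Cm^{1-c}/\varepsilon^2\qquad\text{for all }\varepsilon\in(0,1).$$

*Along with its plan $\sigma$, the learner returns a number $y$ such that $V^*-\varepsilon\le y\le w(\sigma)$ with probability at least $2/3$.*

*Proof.* Take $L=\ln(20m^2)$, $a=(1-\varepsilon)w$ and $\kappa=4L/\varepsilon$. Execute the learner from (4) for time $t=10\kappa K/\varepsilon$, and abort if it needs more than $10t$ runs. Each of the following has probability at most $1/10$: some measurement violates (2), the ideal deficit exceeds $\varepsilon$, or the learner aborts. Otherwise $V^*-2\varepsilon\le y\le w(\sigma)$. The number of runs is $O(K\log m/\varepsilon^2)$. Halve $\varepsilon$ and take $c=\alpha/2$. ∎

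### 4.3 Quality of the sampling strategy

The learner above may sample poor plans. This can be avoided by first computing coarse estimates at low regret, and then confining the learner to a scope in which every plan is good.

**Theorem 2.** *For every $\gamma\in(0,1]$ there are $c,C>0$ such that every $\gamma$-alternating topology satisfies $R(\mathcal T,n)\le C\sqrt{m^{1-c}n}\,\log n$ for all $n\ge2$.*

The proof is in Appendix A.1. Both theorems apply to MDPs that are not trees, through their unfolding.

**Corollary 1.** *For all $A,B\ge2$ there is $\beta<AB$ with the following property. Consider gray-box MDPs with at most $A$ actions per state, at most $B$ successors per action, horizon $h$, and total reward in $[0,1]$. An $\varepsilon$-optimal history-dependent strategy can be learned with probability at least $2/3$ from $O(\beta^h/\varepsilon^2)$ runs, and regret $O(\sqrt{\beta^hn}\,\log n)$ is achievable. The implied constants depend only on $A$ and $B$.*

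*Proof.* Unfold the MDP and pad it to the tree of Example 1, using duplicate actions, dummy steps and transitions of probability zero. Declare a run won with probability equal to its total reward. Apply Theorems 1 and 2. ∎

## 5 Topologies with few alternations

The hypothesis of Theorems 1 and 2 is necessary.

**Theorem 3.** *For every $c\in(0,1)$ there are $\gamma>0$ and $m_0$ such that every topology with $m\ge m_0$ leaves that is not $\gamma$-alternating satisfies*

$$N(\mathcal T,\varepsilon)>\frac{m^{1-c}}{\varepsilon^2}\ \ \text{for all }\varepsilon\le\frac1m,\qquad R(\mathcal T,n)\ge\frac13\sqrt{m^{1-c}n}\ \ \text{for all }n\ge m^3 .$$

The proof, in Appendix A.2, first extracts a large regular tree with few layers. It then builds, layer by layer, two random MDPs whose optimal values differ but whose runs are almost indistinguishable.

**Corollary 2.** *For an infinite family of topologies, the following are equivalent, with all constants uniform over the family.*

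1. *For some $c>0$, $N(\mathcal T,\varepsilon)=O(m^{1-c}/\varepsilon^2)$ for all $\varepsilon\in(0,1)$.*
2. *For some $c>0$, $R(\mathcal T,n)=O(\sqrt{m^{1-c}n}\,\log n)$ for all $n\ge2$.*
3. *For some $\gamma>0$, all but finitely many members are $\gamma$-alternating.*

*Proof.* Theorems 1 and 2 show that (3) implies (1) and (2). For the finitely many exceptions, their proofs apply with the $m$-learner of Lemma 1 and $\alpha=0$. If (3) fails, then for each $\gamma$ there are arbitrarily large members that are not $\gamma$-alternating. Theorem 3, with exponent $c/2$ and with $\varepsilon=1/m$ or $n=m^3$, then rules out (1) and (2). ∎

## 6 Concluding remarks

On trees, habits and action scopes can be given a worst-case guarantee and still save a polynomial factor, in both runs and regret. They do so exactly on those families of topologies where any learner can. Our scopes differ from those of [4] in being random and revocable: one failed audit reopens a whole subtree.

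The result is qualitative. The proof gives $c=2^{-O(1/\gamma)}$ with a very large constant in the exponent, so it does not yield a practical algorithm. We do not determine the best exponent, even for the binary tree. For graphs in which paths merge, our upper bounds are in terms of the unfolding. A characterization in terms of the graph itself, which would cover RaceTrack, remains open.

## A Appendix

### A.1 Proof of Theorem 2

Let $K$ be as in (4). Choose $L=O(\log(mn))$ so that all measurements below satisfy (2) except with probability $1/n$. The exception adds at most one to the regret, so we analyze ideal measurements. The expected regret of a procedure is the expected time integral of $V^*-w(\sigma)$ over its proposed plans. We stop after $n$ runs.

**Small $n$.** Suppose $n\le m^{1+\alpha}$. If $n\le K$, the regret is at most $n\le\sqrt{Kn}$. Otherwise put $\varepsilon=(K/n)^{1/3}$, execute the learner for time $4LK/\varepsilon^2$, and then play its plan, whose expected loss is at most $2\varepsilon$. The regret is

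$$O(LK^{1/3}n^{2/3})=O\big(L\sqrt{m^{1-\alpha/3}n}\big).$$

From now on, let $n>m^{1+\alpha}$. Put $G=m^{\alpha/4}$, and let $\Delta$ be the largest power of two that is at most $(m\sqrt G/n)^{1/2}$. Then $G\Delta\le1$. Fix an optimal plan $\sigma^*$.

**Coarse estimates.** Call $x$ *$s$-accurate* if there are $q_\ell\ge0$ with

$$0\le x_\ell\le w_\ell,\qquad w_\ell-x_\ell\le\sqrt{w_\ell q_\ell},\qquad\sum_{\ell\in\sigma^*}q_\ell\le s^2 .$$

By Cauchy–Schwarz, this implies $x(\sigma^*)\ge V^*-s$. The zero vector is $1$-accurate.

Given an $s$-accurate $x$, we use a standard log-barrier design (cf. [1]). Let $p$ maximize $\langle x,p\rangle+\frac sm\sum_\ell\ln p_\ell$ over the convex hull of the indicator vectors of plans. Optimality in the direction of $\sigma^*$ gives

$$x(\sigma^*)-\langle x,p\rangle+\frac sm\sum_{\ell\in\sigma^*}\frac1{p_\ell}\le s .$$

Hence $\langle w,p\rangle\ge V^*-2s$. Since $\langle x,p\rangle\le V^*$, we also get $\sum_{\ell\in\sigma^*}1/p_\ell\le2m$.

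Play the mixture $p$ for time $t=128mL/s^2$, measuring each leaf for time $p_\ell t$. By (2), the new estimates are $s/2$-accurate, with $q_\ell=16L/(p_\ell t)$. This phase has regret $O(mL/s)$. Repeating it yields a $\Delta$-accurate $x$ at total regret $O(mL/\Delta)$.

**A scope of good plans.** Write $U(v)=\mathrm{val}_x(v)$ and put $\omega(\mathrm{root})=U(\mathrm{root})$. A choice node passes $\omega$ unchanged to its children. A chance node divides it in proportion to $U$, or equally if its own $U$ is zero. Then $U\le\omega$, and $\sum_{\ell\in\sigma}\omega(\ell)=U(\mathrm{root})$ for every plan.

Say that a node is *in scope* if $U\ge(1-G\Delta)\omega$ holds at it and at all of its ancestors. Every choice node in scope has a child in scope, and all children of a chance node in scope are in scope. Every plan within the scope satisfies

$$w(\sigma)\ge(1-G\Delta)U(\mathrm{root})\ge V^*-2G\Delta .$$

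The inequality $U\le(1-G\Delta)\omega$ passes from a node to its children, so it holds at all leaves outside the scope. Let $Y$ be the set of these leaves in $\sigma^*$. Then

$$G\Delta\sum_{\ell\in Y}\omega(\ell)\le U(\mathrm{root})-x(\sigma^*)\le\Delta .$$

It follows that $\sum_Yw_\ell\le1/G+\Delta\le2/G$. By Cauchy–Schwarz,

$$\sum_{\ell\in Y}(w_\ell-x_\ell)\le\Delta\sqrt{2/G}. \tag{5}$$

**Learning within the scope.** Put $\varepsilon=\Delta/\sqrt G$ and $\kappa=4L/\varepsilon$. Execute the $K$-learner for time $\kappa K/\varepsilon$, with two changes. A measurement of a leaf outside the scope returns $x_\ell$. Each proposed plan is replaced by a plan within the scope that contains all of its leaves in scope.

Property (M) holds with targets $(1-\varepsilon)w_\ell$ inside the scope and $x_\ell$ outside. By (5), the returned plan has expected loss at most $4\varepsilon$. This stage has regret $O(LKG^2/\Delta)=O(Lm/\Delta)$.

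Play the returned plan for the remaining runs. The total regret is

$$O\big(Lm/\Delta+n\Delta/\sqrt G\big)=O\big(L\sqrt{m^{1-\alpha/8}n}\big).$$

Taking $c=\alpha/9$ absorbs the factor $\log m$. ∎

### A.2 Proof of Theorem 3

The regret bound follows from the sample bound. Put $\varepsilon=\sqrt{m^{1-c}/n}$, and regard a learner as choosing a random plan before each run. If its regret is below $\varepsilon n/3$, then a uniformly chosen one of these plans is $\varepsilon$-optimal with probability at least $2/3$. This would give $N(\mathcal T,\varepsilon)\le m^{1-c}/\varepsilon^2$.

For the sample bound, consider any sequence of topologies that are not $\gamma$-alternating, with $m\to\infty$ and $\gamma\to0$. It suffices to prove $N\ge m^{1-\eta-o(1)}/\varepsilon^2$ for each fixed $\eta\in(0,1)$, uniformly in $\varepsilon\le1/m$.

We repeatedly use a consequence of the AM–GM inequality. For any constant $C\ge1$ and any $o(\log m)$ numbers $d_i\ge1$ with product $m^{O(1)}$,

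$$\prod_i\big(C\log(2d_i)\big)=m^{o(1)}. \tag{6}$$

**Extracting a regular tree.** A *pattern* $(e_1,\dots,e_q)$ is the tree whose layers alternate in type and whose $i$-th layer has degree $e_i\ge1$. A topology *contains* a pattern if the pattern arises by deleting subtrees, suppressing or inserting unary nodes, and merging adjacent nodes of equal type.

An MDP on the pattern extends to $\mathcal T$: give probability zero to deleted chance edges and bias zero to deleted leaves. This preserves the optimal value and reveals no additional information. Lower bounds for estimating the optimal value therefore transfer to $\mathcal T$.

**Lemma 5.** *Fix a constant $C_1\ge2$. Then $\mathcal T$ contains a pattern $(e_1,\dots,e_q)$ with $q=o(\log m)$ and at least $m^{1-\eta-o(1)}$ leaves, which starts with a chance layer and ends with a choice layer. With $e_0=1$, it satisfies*

$$e_{i+1}\ge D_i:=C_1\log^2(2e_{i-1}e_i)\qquad(1\le i<q),$$

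*except that $e_q$ may instead equal $2$.*

*Proof.* More than $m^{1-\gamma}$ leaves lie below fewer than $\gamma\log m$ switches. A leaf whose last edge is not light has a sibling leaf whose last edge is light. So at least $m^{1-\gamma}/2$ leaves have a light last edge and at most $\gamma\log m+1$ switches.

The *word* of such a leaf lists the types of its light edges. It has length at most $\log m$, consists of $o(\log m)$ constant blocks, and ends with a choice. There are $m^{o(1)}$ such words. Keep the leaves with the most frequent word.

Suppose two kept paths separate at a node below $i$ light edges. One of them takes a light edge there, so the type of that node is letter $i+1$ of the word. Assign every inner node below $i$ light edges to the block containing position $i+1$, and contract connected nodes of the same block. The result is a layered tree with one layer per block.

We make this tree regular from the bottom up. In the current layer, group the nodes by $\lfloor\log(\text{degree})\rfloor$. Some group $i$ holds at least a fraction $1/(2(i+1)^2)$ of the leaves. Keep that group and trim its degrees to $2^i$. By (6), $m^{1-o(1)}$ leaves remain at the end.

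If the bottom degree is one, the parent in $\mathcal T$ of each kept leaf has no other kept leaf below it. We add one, which raises that degree to two. If necessary, we also put a chance layer of degree one on top.

Finally, we balance the degrees from the top down. Let $e_i$ be the current layer. Take the shortest initial segment of the remaining layers in which the degrees of the opposite type have product at least $D_i$. Let $P$ be the product of the degrees of the current type in this segment.

- If $P\ge D_i^{1/\eta}$, reduce all opposite degrees in the segment, except the last, to one. This loses a factor below $D_i\le P^\eta$. Merge the layers of the current type into $e_i$, update $D_i$, and repeat.
- If $P<D_i^{1/\eta}$, reduce the degrees of the current type in the segment to one. The opposite layers merge into $e_{i+1}$, which becomes the current layer.
- If no such segment exists, reduce all remaining opposite degrees to one, except that a bottom choice layer keeps degree two. Merge and stop. This loses a factor below $D_i$.

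The total loss is at most $m^\eta\prod_iD_i^{1/\eta}$, which is $m^{\eta+o(1)}$ by (6). ∎

**Hard pairs.** From now on, all chance probabilities in the pattern are uniform. A *pair* at a node consists of two priors $P_0,P_1$ on the biases below it. It is *$(K,\rho)$-close* if, for every learner making at most $K$ runs from that node, the two laws of the transcript have total variation distance at most $\rho$.

Let $V$ be the optimal winning probability from the node. For a gap $\Delta>0$, we distinguish two kinds of pair.

- A pair is *sharp* if, for some $s$, we have $V\le s$ under $P_0$ and $s+\Delta\le V\le s+1.01\Delta$ under $P_1$.
- A pair is *weak* if, for some $s$, we have $V\le s+2\Delta$ under both priors, $V\ge s$ under $P_1$, and $\mathbb E_1V-\mathbb E_0\max(V,s)\ge\Delta/10$.

The next two lemmas are known, from [19] and [12] respectively. We include their short proofs.

**Lemma 6.** *For $k\ge2$ there are distributions $\nu_0,\nu_1$ on $\{0,\dots,k^2\}$ with equal moments up to order $k$, such that $\nu_0(0)\ge1/9$ and $\nu_1(0)=0$.*

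*Proof.* Lagrange interpolation at $2,1^2,\dots,k^2$ gives $Q(0)=\sum_x\lambda_xQ(x)$ for all polynomials $Q$ of degree at most $k$, where

$$|\lambda_{j^2}|=\frac{2(k!)^2}{(k-j)!(k+j)!}\cdot\frac2{|j^2-2|}\le\frac4{|j^2-2|}.$$

These terms sum to at most $8$. All the weights sum to one, so $|\lambda_2|\le9$. The signed measure with mass $1$ at zero and mass $-\lambda_x$ at each $x$ thus has norm at most $18$, and it annihilates these polynomials. Normalize its positive and negative parts. ∎

**Lemma 7.** *The first $\lfloor K\rfloor$ runs on a $(K,\rho)$-close pair can be simulated as follows. With probability $\rho$, the simulation is declared* exposed *and may use the index of the prior. Otherwise it answers without using that index.*

*Proof.* Let $p_b$ give the probability under $P_b$ of the responses in a transcript, given its actions. Put $f=\min(p_0,p_1)$ on complete transcripts. Extend $f$ backwards by summing over responses and minimizing over actions. Its value at the empty transcript is one minus the largest total variation distance, so it is at least $1-\rho$.

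Scale down from the root to obtain $f'\le f$ with initial value $1-\rho$ that is unchanged by actions and additive over responses. Then $f'/(1-\rho)$ and $(p_b-f')/\rho$ both describe valid ways of responding, and their mixture is $p_b$. ∎

**Lemma 8 (choice layer).** *Let $k\ge2$ and $g=k^2$. Suppose a choice node has $A\ge g$ identical subtrees, with a sharp pair of gap $\Delta$ that is $(K,1/(4g))$-close. Then the node has a weak pair of gap $\Delta$ that is $(AK/(8g),\,2^{-k})$-close.*

*Proof.* Form $g$ groups of $a=\lfloor A/g\rfloor$ children, and choose one *special* child uniformly and independently in each group. Under the new prior with index $b$, draw $j\sim\nu_b$ and give bit $1$ to a uniformly random set of $j$ special children. All other children get bit $0$. Draw the subtrees independently, each from the prior named by its bit.

For $b=1$, some bit is $1$, so $V\in[s+\Delta,s+1.01\Delta]$. For $b=0$, all bits vanish with probability at least $1/9$. Hence $\mathbb E_0\max(V,s)\le s+\frac89\cdot1.01\Delta\le s+0.9\Delta$, and the pair is weak.

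Now simulate a learner that makes at most $aK/4$ runs, applying Lemma 7 to each child with $\rho=1/(4g)$. The simulator *inspects* a child, learning its bit and whether it is special, only if the child is exposed or receives more than $K$ runs. In the latter case it continues from the conditional law given that child's transcript. Let $Z$ be the number of exposed children in the groups. The simulator inspects these first, and later at most $\lfloor a/4\rfloor$ others.

Any $k$ special bits have the same joint law for both values of $b$, since their probabilities given $j$ are polynomials of degree at most $k$. The total variation distance is therefore at most the probability of inspecting $k+1$ special children.

Fix all randomness except the positions of the special children. The ranks, among all inspections, of the first $k+1$ successful ones determine which children these inspect. Each set of ranks thus occurs with probability at most $a^{-k-1}$. By Vandermonde's identity and $\mathbb E\binom Zi\le(ga\rho)^i/i!$, the distance is at most

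$$a^{-k-1}\,\mathbb E\binom{\lfloor a/4\rfloor+Z}{k+1}\le\frac{(1/4+g\rho)^{k+1}}{(k+1)!}\le2^{-k}.$$

Finally, $aK/4\ge AK/(8g)$. ∎

**Lemma 9 (chance layer).** *There is an absolute constant $B_0$ with the following property. Suppose a chance node has $B\ge1$ identical subtrees, with a weak pair of gap $\Delta$ that is $(K,2^{-k})$-close, where $k=\lceil2\log(100B)\rceil$ and $K\ge6k$. Then the node has a weak pair of gap $\Delta$ that is $(BK/2,\,1/(100B))$-close. If $B\ge B_0$, it also has a sharp pair of gap $\Delta/20$ that is $(BK/2,\,1/B)$-close.*

*Proof.* Draw the subtrees independently from the same prior. By convexity of $\max(\cdot,s)$, the product pair is weak. Among $BK/2$ runs, some child receives more than $K$ with probability at most $Be^{-K/6}$. Stop the experiment before this happens, and exchange the priors one child at a time. The distance is at most $B2^{-k}+Be^{-K/6}\le1/(100B)$.

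Next, condition each product prior on the average of $\max(V,s)$ over the children lying within $\Delta/10^4$ of its mean. By Hoeffding's inequality, this changes each prior by $e^{-\Omega(B)}$ in total variation. So the distance stays below $1/B$ for $B\ge B_0$.

Let $M$ be the mean of $V$ under $P_1$ before conditioning. Afterwards, $|V-M|\le\Delta/10^4$ under $P_1$, while $V\le M-\Delta/10+\Delta/10^4$ under $P_0$. This pair is sharp with gap $\Delta/20$. ∎

**Assembling the layers.** Take the pattern of Lemma 5. For a chance layer of degree $B$, use $k=\lceil2\log(100B)\rceil$ and $g=k^2$ in the choice layer below it. If $C_1$ is large enough, that choice layer has degree at least $g$, unless it is a bottom layer of degree two. The next chance layer, if there is one, has degree at least $\max(4g,B_0)$.

We start at the bottom with a gap $\Delta_0\le1/(4g)$ and put $K_0=1/(32g^2\Delta_0^2)$. There are two cases.

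*The bottom degree is at least $g$.* The biases $1/2$ and $1/2+\Delta_0$ form a sharp pair at each leaf. It is $(K_0,1/(4g))$-close by (1), so Lemma 8 applies.

*The bottom degree is two.* Give one leaf the bias $1/2-\Delta_0$. Give the other the bias $1/2-j\Delta_0$, with $j\sim\nu_{1-b}$ under $P_b$. This pair is weak, with $s=1/2-\Delta_0$.

To see that it is close, write the flips of the second leaf as signs $\xi_i$. Their density relative to fair flips is $\mathbb E_j\prod_i(1-2j\Delta_0\xi_i)$. The terms of degree at most $k$ agree under the two priors. By Cauchy–Schwarz and Parseval's identity, the distance for at most $K_0$ flips is at most

$$\Big(\sum_{i>k}(4K_0g^2\Delta_0^2)^i\Big)^{1/2}\le2^{-k}.$$

Now apply Lemmas 9 and 8 alternately up to the root, using the weak conclusion of Lemma 9 in the last step. Choose $\Delta_0$ so that the final gap is $\Delta=1000\varepsilon$. There are $o(\log m)$ layers and $\varepsilon\le1/m$, so $\Delta_0\le m^{-1+o(1)}$ and all budgets are at least $m^{2-o(1)}$. The conditions $\Delta_0\le1/(4g)$ and $K\ge6k$ thus hold for large $m$. By (6), the root has a weak pair of gap $\Delta$ that is $(K,1/100)$-close, with

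$$K\ge m^{1-\eta-o(1)}/\varepsilon^2 .$$

**From estimation to synthesis.** Execute a learner with $N=N(\mathcal T,\varepsilon)$ runs ten times, and evaluate each returned plan with $O(1/\varepsilon^2)$ further runs. With probability at least $0.999$, the largest estimate is within $2\varepsilon$ of $V^*$.

Project this estimate onto $[s,s+2\Delta]$. Under each prior, its mean is then within $0.004\Delta$ of $\mathbb E\max(V,s)$. The two means therefore differ by more than $0.09\Delta$. With at most $K$ runs, they could differ by at most $0.02\Delta$. Hence $10N+O(1/\varepsilon^2)>K$, which gives $N\ge m^{1-\eta-o(1)}/\varepsilon^2$. ∎
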